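\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\newcommand{\bt}{{\bm{\theta}}}
\newcommand{\bb}{{\bar{\bm{\theta}}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title[The EM step as a natural gradient step]{A first-order proof that the EM step\\ is a natural gradient step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Asai and Gotoh showed that, for an exponential family parametrized by its mean, their EM (Expectation--Maximization) scheme for nonstatistical optimization is natural gradient descent with step size one. This paper derives that theorem from one first-order expansion of the likelihood ratio, integrated against three functions. The only analytic tool is the exponential series. No change of coordinates, convex conjugate, second derivative, or theorem on differentiating integrals is needed, and several of the original hypotheses turn out to be redundant. We also give short proofs of the accompanying convergence results, making explicit a tacit hypothesis that cannot be dropped.
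\end{abstract}

\maketitle

\section{Introduction}
The EM algorithm of Dempster, Laird, and Rubin \cite{DLR} was designed for estimation from incomplete data, but it applies to any objective that is the negative logarithm of an expected positive weight. Asai and Gotoh \cite{AG} put several polynomial optimization problems into this form. Their main theorem \cite[Theorem 3.3]{AG} treats exponential families whose parameter is the mean of the sufficient statistic. It computes the Fisher information and identifies the EM step with a unit step along the natural gradient \cite{Amari}.

We prove this theorem by linearizing the likelihood ratio once and integrating it against the constant $1$, the sufficient statistic, and the weight. The three integrals give the score, the Fisher information, and the update, in that order. Table \ref{tbl:proofs} compares the ingredients with those of earlier arguments.

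The contribution is an economy of proof. The earlier arguments are also short once the calculus of exponential families is granted. Ours does without that calculus and takes about a page, including all questions of integrability.

\begin{table}[h]
\centering\small
\caption{Routes to the natural gradient formula}
\label{tbl:proofs}
\begin{tabular}{lll}
\hline
route & auxiliary objects & analytic input\\
\hline
Asai--Gotoh \cite{AG} & a second exponential family & four differentiations\\
 & and its normalizer & under the integral sign\\
dual coordinates \cite{AO,OAAH} & natural parameters as & smoothness of the\\
 & a second coordinate system & log-partition function\\
mirror descent \cite{KKS,RM} & Bregman divergence, & Hessians of the log-partition\\
 & convex conjugate & function and its conjugate\\
this paper & likelihood ratio & the exponential series\\
\hline
\end{tabular}
\end{table}

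\paragraph{\it Relations to existing works}
Versions of the theorem predate \cite{AG}. Akimoto and Ollivier \cite{AO} recognized the reward-weighted EM algorithm of Dayan and Hinton \cite{DH} as a unit natural gradient step, and studied such steps for general exponential families. They use the fact that the natural gradient in mean parameters is the ordinary gradient in natural parameters \cite{OAAH}. Kunstner, Kumar, and Schmidt \cite{KKS} showed that EM is mirror descent in natural parameters, which is natural gradient descent in the dual coordinates by Raskutti and Mukherjee \cite{RM}. These are the shortest earlier routes that we know. For general models, Brookes et al.\ \cite{Brookes} and Chen, Bayrooti, and Morad \cite{CBM} obtain the correspondence up to a second-order approximation.

The individual ingredients below are classical. The derivative of an expectation is a covariance with the sufficient statistic; see \cite[Appendix A]{Ollivier} for this formula in the setting of natural gradients. Reading a reweighted mean as the old mean plus a covariance is Price's equation \cite{Price}. Differentiating the unbiasedness relation, as \cite{AG} also does, is the usual path to the Cram\'er--Rao equality \cite[Chapter 2]{LC}. Domination by finitely many exponentials is a standard device \cite[Chapter 2]{Brown}. Here we take those exponentials from the given family, at $2n$ points around the iterate, so that the hypotheses of the theorem supply all the integrability required. In a similar spirit, Dymetman \cite{Dym} derives many facts about exponential families from one identity, leaving the gradient formula to standard analytic arguments.

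\paragraph{\it Structure of the paper}
Section \ref{sec:scheme} recalls the scheme, and Section \ref{sec:exp} states the expansion and the theorem. Section \ref{sec:examples} treats examples and convergence, and Section \ref{sec:conclusion} adds final comments. Proofs are collected in the appendix. The main theorem needs only Appendices \ref{app:prop} and \ref{app:main}, and no proof relies on a cited result.

\paragraph{\it Notation}
Vectors and matrices are set in bold. The vectors $\bm{e}_1,\dots,\bm{e}_n$ form the standard basis, $\bm{1}$ is their sum, and $\bm{I}$ is the identity matrix. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. For a vector-valued map, $\nabla$ denotes the Jacobian. We write $\E_\bt$ and $\mathbb{V}_\bt$ for expectation and covariance under the parameter $\bt$, and $[n]$ for $\{1,\dots,n\}$.

\section{EM scheme for optimization problems}\label{sec:scheme}
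Let $\Theta\subset\R^n$ be the feasible set and $U:=\mathrm{int}\,\Theta$. For $\bt\in U$, let $p_{\bm{x}}(\bt)$ be the density of a random vector $\bm{X}$ with respect to a fixed measure on its support $\Xi$. This covers the continuous, discrete, and mixed cases. As in \cite{AG}, the objective to be minimized is a real-valued function of the form
\begin{align}
f(\bt)=-\ln\E_\bt[G(\bm{X})],\qquad \bt\in U,
\label{eq:f}
\end{align}
with a weight $G:\Xi\to(0,\infty)$. We usually omit the argument $\bm{X}$. Given the current point $\bb\in U$, the E-step forms the density $q_{\bm{x}}(\bb):=G(\bm{x})p_{\bm{x}}(\bb)/\E_\bb[G]$. The M-step then minimizes the expectation of $-\ln p_{\bm{X}}(\bt)$ under this density.

\section{EM scheme with an exponential family}\label{sec:exp}
From now on, let
\begin{align}
p_{\bm{x}}(\bt)=\beta(\bm{x})\exp\big(\bm{\gamma}(\bm{x})^\top\bm{\eta}(\bt)-A(\bt)\big),
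\label{eq:family}
\end{align}
where $\bm{\gamma}$ and $\bm{\eta}$ take values in $\R^n$. With terms independent of $\bt$ discarded, the objective of the M-step is
\begin{align}
Q(\bt|\bb):=A(\bt)-\bm{\mu}(\bb)^\top\bm{\eta}(\bt),
\qquad
\bm{\mu}(\bb):=\frac{\E_\bb[G\bm{\gamma}]}{\E_\bb[G]}.
\label{eq:Q}
\end{align}
In this section we use the following two hypotheses of \cite[Theorem 3.3]{AG}.
\begin{itemize}
\item[(H1)] The map $\bm{\eta}$ is differentiable on $U$, with invertible Jacobian.
\item[(H2)] There is an invertible matrix $\bm{\Omega}$ such that $\E_\bt[\bm{\Omega}\bm{\gamma}]=\bt$ for all $\bt\in U$.
\end{itemize}

\subsection{Basic expansion of the likelihood ratio}
Fix a base point $\bb\in U$, and put
\[
\bm{h}:=\bt-\bb,\qquad
\bm{Y}:=\bm{\Omega}\bm{\gamma}(\bm{X})-\bb,\qquad
\bm{M}:=\nabla\bm{\eta}(\bb)^\top\bm{\Omega}^{-1}.
\]
Then \eqref{eq:family} can be rewritten as
\begin{align}
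p_{\bm{X}}(\bt)=p_{\bm{X}}(\bb)\,e^{\bm{d}^\top\bm{Y}-D},
\label{eq:ratio}
\end{align}
where $\bm{d}=\bm{d}(\bt)$ and $D=D(\bt)$ are given by
\begin{align}
\bm{d}:=\bm{\Omega}^{-\top}\big(\bm{\eta}(\bt)-\bm{\eta}(\bb)\big)=\bm{M}^\top\bm{h}+o(\|\bm{h}\|),
\qquad
D:=A(\bt)-A(\bb)-\bm{d}^\top\bb.
\label{eq:dD}
\end{align}
The next proposition allows $e^{\bm{d}^\top\bm{Y}}$ to be replaced by $1+\bm{d}^\top\bm{Y}$ inside an expectation.

\begin{proposition}\label{prop:expansion}
Assume (H1) and (H2), and let $\varphi:\Xi\to\R$ satisfy $\E_\bt[|\varphi|]<\infty$ for every $\bt\in U$. Then $\varphi\bm{Y}$ is integrable under $\bb$ and, as $\bt\to\bb$,
\begin{align}
e^{D}\,\E_\bt[\varphi]=\E_\bb[\varphi]+\bm{d}^\top\E_\bb[\varphi\bm{Y}]+O(\|\bm{h}\|^2).
\label{eq:expansion}
\end{align}
\end{proposition}
The proof is in Appendix \ref{app:prop}.

\subsection{Reduction to natural gradient descent}
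The Fisher information matrix is $\bm{F}(\bt):=\E_\bt[\nabla\ln p_{\bm{X}}(\bt)\,\nabla\ln p_{\bm{X}}(\bt)^\top]$.

\begin{theorem}\label{thm:main}
Assume (H1) and (H2). Then $A$, $p_{\bm{x}}$, and $f$ are differentiable on $U$, the vector $\bm{\mu}$ is finite there, and the following statements hold.\\
(a) For every $\bt\in U$,
\begin{align}
\bm{F}(\bt)=\big(\mathbb{V}_\bt[\bm{\Omega}\bm{\gamma}]\big)^{-1}=\nabla\bm{\eta}(\bt)^\top\bm{\Omega}^{-1}.
\label{eq:fisher}
\end{align}
(b) For every $\bb\in U$, a point $\bt\in U$ is stationary for $Q(\cdot|\bb)$ if and only if
\begin{align}
\bt=\bb-\bm{F}(\bb)^{-1}\nabla f(\bb).
\label{eq:update}
\end{align}
\end{theorem}
Appendix \ref{app:main} proves this by taking $\varphi=1$, $\varphi=Y_j$, and $\varphi=G$ in \eqref{eq:expansion}.

With $\bb=\bt^{(t-1)}$ and $\bt=\bt^{(t)}$, statements (a) and (b) are the full conclusion of \cite[Theorem 3.3]{AG}. The differentiability of $p_{\bm{x}}$ and $f$, which is assumed there, is now a conclusion. The Jacobian of $\bm{\eta}$ is not assumed to be continuous.

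\begin{remark}
The stationary point solves the M-step. Indeed, Appendix \ref{app:main} shows that it equals $\bm{z}:=\bm{\Omega}\bm{\mu}(\bb)$. If $\bm{z}\in U$, define $\bm{Y}$, $\bm{d}$, and $D$ with $\bm{z}$ as the base point. Then $D(\bt)=Q(\bt|\bb)-Q(\bm{z}|\bb)$, and \eqref{eq:ratio} gives $e^{D}=\E_{\bm{z}}[e^{\bm{d}^\top\bm{Y}}]\geq\E_{\bm{z}}[1+\bm{d}^\top\bm{Y}]=1$.
\end{remark}

\begin{remark}
The invertibility in (H1) is also redundant. It is used only to find finitely many vectors $\bm{d}(\bt_k)$ satisfying \eqref{eq:span} below. By (H2) and \eqref{eq:ratio}, for $\bt\neq\bb$,
\[
\bm{d}^\top\bm{h}=\int_\Xi\big(p_{\bm{x}}(\bt)-p_{\bm{x}}(\bb)\big)\ln\frac{p_{\bm{x}}(\bt)}{p_{\bm{x}}(\bb)}\,\mathrm{d}\bm{x}>0.
\]
Since $\bm{h}$ can point in any direction, the open half-spaces $\{\bm{y}\,|\,\bm{d}(\bt)^\top\bm{y}>0\}$ cover the unit sphere, and a finite subcover provides the required vectors. Invertibility then follows from \eqref{eq:fisher}.
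\end{remark}

\section{Examples and convergence}\label{sec:examples}
\subsection{Three examples}
By Theorem \ref{thm:main}, the update subtracts $\mathbb{V}_\bt[\bm{\Omega}\bm{\gamma}]\nabla f(\bt)$ from $\bt$. The three basic families of \cite[Section 4]{AG} have $\bm{\gamma}(\bm{x})=\bm{x}$, with $\bm{\Omega}$ equal to $\bm{I}$, $\mathrm{diag}(1/m_1,\dots,1/m_n)$, and $\bm{I}/m$, respectively. Inserting their covariance matrices gives the following formulae.

\begin{corollary}\label{cor:examples}
For $f$ of the form \eqref{eq:f}, the update \eqref{eq:update} is
\begin{itemize}
\item[(i)] $\bt\gets\bt-\bm{\Sigma}\nabla f(\bt)$ for the normal distribution $\mathrm{N}(\bt,\bm{\Sigma})$, with $\Theta=\R^n$;
\item[(ii)] $\theta_j\gets\theta_j-\theta_j(1-\theta_j)\,\partial_jf(\bt)/m_j$ for independent binomial distributions $\mathrm{Bin}(m_j,\theta_j)$, with $\Theta=[0,1]^n$;
\item[(iii)] $\theta_j\gets\theta_j-\theta_j\big(\partial_jf(\bt)-\bt^\top\nabla f(\bt)\big)/m$ for the multinomial distribution $\mathrm{Multi}(m,\bt)$, with $\Theta=\{\bt\geq\bm{0}\,|\,\bm{1}^\top\bt\leq1\}$.
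\end{itemize}
\end{corollary}

\subsection{Convergence to KKT points}
The other theorem of Asai and Gotoh \cite[Theorem 4.8]{AG} concerns the Karush--Kuhn--Tucker (KKT) condition at a limit of the iterates. It requires neither (H1) nor (H2). Let $\Theta=\{\bt\,|\,g_i(\bt)\leq0,\ i\in[N]\}$, where $f$ and the $g_i$ are continuously differentiable near $\Theta$.

\begin{theorem}\label{thm:kkt}
Suppose that, on $U$, the function $A$ is differentiable and $\bm{\eta}=\sum_{i\in[N]}\bm{r}_i\ln(-g_i)$ for constant vectors $\bm{r}_i$. Let the EM iterates $\bt^{(t)}\in U$ converge to $\bt^*$, and let $\bm{\mu}^{(t)}:=\bm{\mu}(\bt^{(t)})$ satisfy $\bm{\mu}^{(t)}/t\to\bm{0}$. If
\[
\nu_i^{(t)}:=\frac{\bm{r}_i^\top(\bm{\mu}^{(t)}-\bm{\mu}^{(t-1)})}{g_i(\bt^{(t)})}\longrightarrow\nu_i^*\in[0,\infty)\qquad\mbox{for each }i\in[N],
\]
then $\bt^*$ is a KKT point with multipliers $\nu_i^*$.
\end{theorem}
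The proof is in Appendix \ref{app:kkt}. It keeps the multipliers of \cite{AG}, and obtains their equation from the familiar tangency of the EM surrogate to the objective \cite{DLR,KKS}.

The smoothness assumptions are tacit in \cite{AG}. So is the growth condition on $\bm{\mu}^{(t)}$: the proof there takes the increments $\bm{r}_i^\top(\bm{\mu}^{(t)}-\bm{\mu}^{(t-1)})$ to vanish in the limit, and ours uses only the weaker property $\bm{r}_i^\top\bm{\mu}^{(t)}/t\to0$. The condition is automatic when $\Xi$ is finite. Appendix \ref{app:counter} shows that it cannot be omitted in general.

For the two constrained examples, no condition on multipliers has to be verified.

\begin{proposition}\label{prop:kkt}
In cases (ii) and (iii) of Corollary \ref{cor:examples}, iterates started in $U$ remain in $U$. If they converge, their limit is a KKT point.
\end{proposition}
Appendix \ref{app:examples} gives the proof. It adapts the standard argument that limits of interior replicator orbits are Nash equilibria \cite[Chapter 7]{HS}.

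\section{Concluding remarks}\label{sec:conclusion}
The Fisher information identity and the natural gradient form of the EM step are two instances of the expansion \eqref{eq:expansion}. Because the expansion holds for functions of either sign, the sufficient statistic and the weight can be handled together. As in \cite{AG}, the results of Section \ref{sec:examples} on KKT points take convergence of the iterates as a hypothesis, and we have not addressed that question.

\appendix
\section{Proofs of propositions and theorems}

\subsection{Proof of Proposition \ref{prop:expansion}}\label{app:prop}
Let $\bt_1,\dots,\bt_{2n}$ be the points $\bb\pm\varepsilon\bm{e}_j$. By \eqref{eq:dD}, we have $\max_k\bm{d}(\bt_k)^\top\bm{y}\geq\varepsilon\|\bm{M}\bm{y}\|_\infty-o(\varepsilon)\|\bm{y}\|$, uniformly in $\bm{y}$. Since $\bm{M}$ is invertible, we can fix $\varepsilon>0$ and $c>0$ so that all $\bt_k$ lie in $U$ and
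\begin{align}
\max_k\bm{d}(\bt_k)^\top\bm{y}\geq c\|\bm{y}\|\qquad\mbox{for all }\bm{y}\in\R^n.
\label{eq:span}
\end{align}
By \eqref{eq:ratio}, it follows that
\[
\E_\bb\big[|\varphi|\,e^{c\|\bm{Y}\|}\big]
\leq\sum_k\E_\bb\big[|\varphi|\,e^{\bm{d}(\bt_k)^\top\bm{Y}}\big]
=\sum_k e^{D(\bt_k)}\,\E_{\bt_k}[|\varphi|]<\infty.
\]
In particular, $\varphi\bm{Y}$ is integrable. For $\|\bm{d}\|\leq c$, termwise comparison of the exponential series gives
\[
\big|e^{\bm{d}^\top\bm{Y}}-1-\bm{d}^\top\bm{Y}\big|\leq(\|\bm{d}\|/c)^2\,e^{c\|\bm{Y}\|}.
\]
Multiply by $|\varphi|$ and take $\E_\bb$. Since $\E_\bb[\varphi\,e^{\bm{d}^\top\bm{Y}}]=e^{D}\E_\bt[\varphi]$ and $\bm{d}=O(\|\bm{h}\|)$, we obtain \eqref{eq:expansion}.\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
\noindent{\it Take $\varphi=1$.} Since $\E_\bb[\bm{Y}]=\bm{0}$, the expansion \eqref{eq:expansion} gives $D=O(\|\bm{h}\|^2)$. Thus $D$ contributes no linear term to \eqref{eq:ratio}, \eqref{eq:dD}, or \eqref{eq:expansion}. Reading off their linear terms in $\bm{h}$, we find that the following gradients exist:
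\begin{align}
\nabla\ln p_{\bm{X}}(\bb)=\bm{M}\bm{Y},\qquad
\nabla A(\bb)=\bm{M}\bb,\qquad
\nabla\E_\bt[\varphi]\big|_{\bt=\bb}=\bm{M}\,\E_\bb[\varphi\bm{Y}].
\label{eq:linear}
\end{align}

\noindent{\it (a): Take $\varphi=Y_j$ for $j\in[n]$.} By (H2), $Y_j$ is integrable with $\E_\bt[Y_j]=\theta_j-\bar{\theta}_j$. Hence $\bm{V}:=\E_\bb[\bm{Y}\bm{Y}^\top]=\mathbb{V}_\bb[\bm{\Omega}\bm{\gamma}]$ is finite, and \eqref{eq:linear} gives $\bm{I}=\bm{M}\bm{V}$. So $\bm{M}=\bm{V}^{-1}$ is symmetric, and $\bm{F}(\bb)=\bm{M}\bm{V}\bm{M}^\top=\bm{M}$. As $\bb$ is arbitrary, this proves \eqref{eq:fisher}, and also $\nabla A(\bt)=\bm{F}(\bt)\bt$ throughout $U$.

\medskip
\noindent{\it (b): Take $\varphi=G$,} which is integrable by \eqref{eq:f}. Then $\bm{\mu}(\bb)$ is finite, and \eqref{eq:linear} gives
\[
\nabla f(\bb)=-\bm{M}\,\frac{\E_\bb[G\bm{Y}]}{\E_\bb[G]}=\bm{F}(\bb)\big(\bb-\bm{\Omega}\bm{\mu}(\bb)\big).
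\]
The right-hand side of \eqref{eq:update} is therefore $\bm{\Omega}\bm{\mu}(\bb)$. On the other hand, by (a),
\[
\nabla_\bt Q(\bt|\bb)=\nabla A(\bt)-\nabla\bm{\eta}(\bt)^\top\bm{\mu}(\bb)=\bm{F}(\bt)\big(\bt-\bm{\Omega}\bm{\mu}(\bb)\big),
\]
which vanishes exactly when $\bt=\bm{\Omega}\bm{\mu}(\bb)$.\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:kkt}}\label{app:kkt}
Jensen's inequality gives
\[
f(\bt)-f(\bb)=-\ln\int_\Xi q_{\bm{x}}(\bb)\frac{p_{\bm{x}}(\bt)}{p_{\bm{x}}(\bb)}\,\mathrm{d}\bm{x}\leq Q(\bt|\bb)-Q(\bb|\bb),
\]
with equality at $\bt=\bb$. So $f$ and $Q(\cdot|\bb)$ have the same gradient at $\bb$. Take $\bb=\bt^{(t)}$. This point is stationary for $Q(\cdot|\bt^{(t-1)})=Q(\cdot|\bt^{(t)})+(\bm{\mu}^{(t)}-\bm{\mu}^{(t-1)})^\top\bm{\eta}$, and hence
\[
\nabla f(\bt^{(t)})+\sum_{i\in[N]}\nu_i^{(t)}\nabla g_i(\bt^{(t)})=\bm{0}.
\]
Letting $t\to\infty$ gives the same equation at the feasible point $\bt^*$. Finally, the increments of $\bm{r}_i^\top\bm{\mu}^{(t)}$ converge to $\nu_i^*g_i(\bt^*)$, while their averages $\bm{r}_i^\top(\bm{\mu}^{(t)}-\bm{\mu}^{(0)})/t$ converge to $0$. Thus $\nu_i^*g_i(\bt^*)=0$.\hfill$\Box$

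\subsection{Need for the growth condition in Theorem \ref{thm:kkt}}\label{app:counter}
Describe $\Theta=[0,\infty)$ by $g_1(\theta)=-\theta^3$ and $g_2(\theta)=-e^\theta$. For $x>0$, take $p_x(\theta)=\theta e^{-\theta x}$ and $G(x)=1-e^{-x}$. Then $\gamma(x)=x$ and $\eta(\theta)=-\theta$, so $(r_1,r_2)=(0,-1)$. Direct integration gives
\[
f(\theta)=\ln(1+\theta),\qquad \mu(\theta)=\frac1\theta+\frac1{1+\theta}.
\]
The M-step is $1/\theta^{(t)}=\mu^{(t-1)}$. It increases $1/\theta$ by at least $1/(1+\theta^{(0)})$ each time, so $\theta^{(t)}\to0$. Moreover, $\mu^{(t)}-\mu^{(t-1)}=1/(1+\theta^{(t)})\to1$, which gives $(\nu_1^*,\nu_2^*)=(0,1)$. Every hypothesis except $\mu^{(t)}/t\to0$ therefore holds. Yet $0$ is not a KKT point, because $f'(0)=1$, $g_1'(0)=0$, and $g_2$ is inactive.

\subsection{Proof of Proposition \ref{prop:kkt}}\label{app:examples}
Here $\Xi$ is finite, so $\E_\bt[G]$ is a polynomial that is at least $\min G>0$ on $\Theta$. Thus $f$ is smooth near $\Theta$. The next iterate $\bm{\Omega}\bm{\mu}(\bb)$ is an average, with positive weights, of all the points $\bm{\Omega}\bm{x}$, $\bm{x}\in\Xi$. Their convex hull is $\Theta$, so it lies in $U$.

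Attach to each constraint function $g_i$ a function $a_i$ and a positive constant $k_i$ as follows:
\[
\begin{array}{c|cc|cc}
 & \multicolumn{2}{c|}{\mbox{case (ii)}} & \multicolumn{2}{c}{\mbox{case (iii)}}\\
\hline
g_i & -\theta_j & \theta_j-1 & -\theta_j & \bm{1}^\top\bt-1\\
a_i & (1-\theta_j)\partial_jf & -\theta_j\partial_jf & \partial_jf-\bt^\top\nabla f & -\bt^\top\nabla f\\
k_i & m_j & m_j & m & m
\end{array}
\]
In both cases $\nabla f+\sum_ia_i\nabla g_i=\bm{0}$ identically, and Corollary \ref{cor:examples} gives
\[
g_i(\bt^{(t+1)})=g_i(\bt^{(t)})\big(1-a_i(\bt^{(t)})/k_i\big).
\]
If $\bt^{(t)}\to\bt^*$, passing to the limit yields $a_i(\bt^*)g_i(\bt^*)=0$. If $a_i(\bt^*)$ were negative, the positive numbers $|g_i(\bt^{(t)})|$ would eventually grow geometrically, contradicting convergence. Hence the $a_i(\bt^*)$ are KKT multipliers.\hfill$\Box$

\end{document}
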